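# Guaranteeing Service Without Forecasts: Storage Planning for Sparse Networks of Brownian Microgrids with Comparable Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries are often sized as if future renewable generation were known, although they must be operated without that knowledge. We study this gap for $n$ microgrids with independent Brownian energy surpluses of equal volatility, joined by lossless, controllable lines of limited capacity. The planner minimizes the total battery capacity, subject to all batteries staying in their operating range with a prescribed probability. We introduce a network functional, the expected largest stranded surplus, which bounds from below the storage needed even with perfect forecasts. For every connected network we prove that a real-time policy needs at most $\exp(O(\sqrt{\log\log n}))$ times this functional plus explicit reserve terms. If the network has bounded average degree and comparable line capacities, the resulting formula determines the optimal storage within that factor, for every horizon and every failure tolerance up to $1/2$. On all such networks, radial or meshed, perfect forecasts therefore save less than any power of $\log n$. With very unequal lines they can save a factor of order $\log\log n$. The policy is shown to exist; efficient computation is not claimed.

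## I. Introduction

A microgrid supplied by renewable sources can cover a fluctuation from its own battery or through its lines. The storage that a group of microgrids needs thus depends on the network joining them. It also depends on information: many planning models let the dispatcher see the whole future, and removing that assumption changes the recommended investment [5], [6]. Two questions arise.

(i) How much storage does a given network need in order to guarantee service?

(ii) How much of it is needed only because the operator cannot see the future?

Dey, Khatana, Mani and Salapaka [1] posed the first question as a chance-constrained problem with Brownian surpluses. They treated one and two microgrids, and refined the two-node analysis in [2]. Kanoria, Montanari, Tse and Zhang [3] studied a steady-state version on infinite one- and two-dimensional grids by linear-quadratic control. General graphs have been treated in the related discrete problem of graphical allocation [7], [8]. The bounds there differ by powers of $\log n$, even on a cycle. The second question concerns the price of causality, which Li, Shetty, Poolla and Varaiya [4] studied for a single signal with worst-case uncertainty. We know of no earlier result that answers either question, for a general class of topologies, to within less than a power of $\log n$.

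The contributions of this article are as follows.

1. For every connected network we bound the real-time storage requirement in terms of a functional $\Psi$ that no forecast can evade (Theorem 1).
2. When the total line capacity is at most a constant times $n$ times the minimum cut, we obtain a formula for the optimal total storage. It holds with and without forecasts, within a factor $(\log n)^{o(1)}$ (Theorem 2). All radial and planar networks with equal lines are covered.
3. We show that, without a condition on the lines, forecasts can be worth an unbounded factor (Proposition 1).

Sections II and III give the model and the problem. Section IV states the results, Section V constructs the policy, and Section VI concludes. The longer proofs are in the appendices.

## II. System Description

The microgrids are the vertices of a connected simple graph $(V,E)$ with $|V|=n\ge3$. Line $e=ij$ carries a controllable power $P_{ij}=-P_{ji}$ with $|P_{ij}|\le c_e$, where $c_e>0$. As in [1], the net surplus energy of microgrid $i$ is $\sigma W_i(t)$, where $\sigma>0$ and the $W_i$ are independent Wiener processes. Its stored energy is

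$$X_i(t)=X_i(0)+\sigma W_i(t)-\sum_{j:\,ij\in E}\int_0^tP_{ij}(u)\,du .$$

Let $\lambda$ be the smallest total capacity of a cut, and put

$$\kappa=\frac1{n\lambda}\sum_{e}c_e .$$

Always $\kappa\ge1/2$. With equal lines, $\kappa$ is at most half the average degree, so $\kappa\le1$ for radial and $\kappa\le3$ for planar networks.

## III. Problem Formulation

Fix a horizon $T_f>0$ and a tolerance $\delta\in(0,1/2]$. The planner chooses deterministic capacities $B_i$, not necessarily equal, to solve

$$\inf\ \sum_iB_i\quad\text{subject to}\quad \mathbb P\big[0\le X_i(t)\le B_i\ \text{for all } i\in V,\ t\le T_f\big]\ge1-\delta. \tag{1}$$

Let $S_{\rm rt}$ be the value of (1) in *real time*: the initial charges are deterministic and the transfers are adapted to $W$. Let $S_{\rm pf}$ be its value with a *perfect forecast*: both may depend on the whole path of $W$. Clearly $S_{\rm pf}\le S_{\rm rt}$.

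Throughout, $C$ denotes an absolute constant that may change between occurrences.

## IV. Solution Methodology

### A. Analysis of the chance constraint

Suppose that each microgrid $i$ is inspected at its own time $\theta_i$. Of the surplus produced before the inspections, line $ij$ can remove at most $c_{ij}|\theta_i-\theta_j|$. The rest is stranded in the batteries. This motivates

$$\Psi=\mathbb E\max_{\theta\in[0,T_f]^V}\Big[\sigma\sum_iW_i(\theta_i)-\sum_{ij\in E}c_{ij}|\theta_i-\theta_j|\Big]. \tag{2}$$

No control problem appears in (2). Define also

$$S_0=\sigma\sqrt{8nT_f\ln(4/\delta)},\qquad \Lambda=\ln\frac{n(1+\lambda^2T_f/\sigma^2)}{\delta}.$$

Here $S_0$ is the single-microgrid formula of [1], applied to the pooled system with tolerance $\delta/2$.

**Lemma 1.** Each of $S_0$, $\Psi$ and $\kappa^{-1}\min\{n\sigma^2\Lambda/\lambda,\ n\sigma\sqrt{T_f\Lambda}\}$ is at most $CS_{\rm pf}$.

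*Proof.* See Appendix A.

### B. Battery Capacity Determination

Let $K_n=C\exp(C\sqrt{\ln\ln n})$ with $C$ sufficiently large. This grows more slowly than every positive power of $\ln n$.

**Theorem 1.** For every network of Section II, every $T_f>0$ and every $\delta\in(0,1/2]$,

$$S_{\rm rt}\le S_0+K_n\Big(\Psi+\frac{n\sigma^2\Lambda}{\lambda}\Big).$$

*Proof.* See Section V.

**Theorem 2.** In the same setting, let

$$F=S_0+\min\Big\{\Psi+\frac{n\sigma^2\Lambda}{\lambda},\ n\sigma\sqrt{T_f\Lambda}\Big\}.$$

Then

$$\frac{F}{C\kappa}\le S_{\rm pf}\le S_{\rm rt}\le K_nF .$$

In particular, $S_{\rm rt}\le C\kappa K_nS_{\rm pf}$.

*Proof.* The lower bound follows from Lemma 1. With no transfers, half-charged batteries of size $2\sigma\sqrt{2T_f\ln(2n/\delta)}$ satisfy (1). Together with Theorem 1, this gives the upper bound. ∎

### C. Optimality gap

The term $\Psi$ cannot be dropped. Take a path with $\sigma=c_e=1$, $T_f=n$ and $\delta=1/2$. Then $S_0+n\Lambda=O(n\ln n)$, whereas $\Psi\ge n(\ln n)^{3/2}/C$ for large $n$ (see the end of Appendix D). This is the Leighton–Shor phenomenon [9], [10].

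Some dependence on $\kappa$ or $n$ is also necessary in the comparison of $S_{\rm rt}$ with $S_{\rm pf}$.

**Proposition 1.** For every large integer $k$ there is a radial network with $\kappa\le2^k$ and $\ln\ln n\le k$, and a horizon, such that $S_{\rm rt}\ge kS_{\rm pf}/C$ at $\delta=1/2$.

*Proof.* See Appendix G.

## V. Battery Sizing and Power Sharing in a General Network

### A. Problem formulation

Choose units with $\sigma=\lambda=1$, and write $T$ for the horizon. Put $L=3+\ln n$. The letter $K$ denotes a factor $\exp(C\sqrt{\ln L})$ that may change between occurrences. Write $W(A)=\sum_{i\in A}W_i$.

A *design* is a pair $(c',S')$ for which there are an adapted policy with $|P_e|\le c'_e$ and numbers $b_i\ge0$ with $\sum_i b_i\le S'$ such that

$$\Big|W_i(t)-\frac{W(V)(t)}n-\sum_j\int_0^tP_{ij}\Big|\le b_i\quad\text{for all } i \text{ and } t\le T, \tag{3}$$

with probability at least $1-\delta/(2n^2)$.

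As in Räcke's approach to routing [11], we replace the line limits by prices. Given lengths $d_e>0$, the *cost* of a design is $S'+\sum_ed_ec'_e$. Put

$$\mathcal L=\sum_ed_ec_e,\qquad \Omega=\mathcal L+\Psi+n\Lambda .$$

**Proposition 2.** For every choice of lengths there is a design of cost at most $K\Omega$.

*Proof.* See Appendix F, which uses Lemmas 2–5 below.

*Proof of Theorem 1.* Let $z=K(c,\Psi+n\Lambda)$, with $K$ from Proposition 2. We claim that $2z$ dominates a convex combination of designs. Otherwise, separation gives a nonzero $w\ge0$ with $\langle w,y\rangle\ge2\langle w,z\rangle$ for every design $y$. Increasing all coordinates of $w$ slightly gives a positive $w'$ with $\langle w',y\rangle>\langle w',z\rangle$ for every design. After scaling its last coordinate to 1, this contradicts Proposition 2.

By Carathéodory's theorem, $|E|+2\le n^2$ designs suffice. The same combination of their policies uses capacities $2Kc$. It satisfies (3) with $\sum_i b_i\le2K(\Psi+n\Lambda)$, with probability at least $1-\delta/2$.

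Apply this policy to the Wiener process $W(4K^2t)/(2K)$ and undo the scaling. Powers are divided by $2K$, the $b_i$ are multiplied by $2K$, and the horizon increases. Finally, $\sup_{t\le T}|W(V)(t)|\le S_0/2$ with probability at least $1-\delta/2$. Half-charged batteries of size $S_0/n+4Kb_i$ therefore satisfy (1). ∎

### B. Solution methodology

The design joins the microgrids in a hierarchy of *trunks*. Where microgrids line up along a curve over $r$ consecutive scales, one trunk balances all these scales at a cost proportional to $r^{3/4}$ rather than $r$. Where they do not line up, different scales contribute separately to $\Psi$, which pays for separate trunks.

#### 1) Power transfer along a trunk

The first tool is a causal form of the Leighton–Shor estimate.

**Lemma 2.** Let $M\ge16$, and let $\xi(t,x)$, $1\le t,x\le M$, be independent centered Gaussians of variance at most 1. There are Borel functions $Z(t,x)$, $0\le t,x\le M$, depending only on the first $t$ rows, with $Z(0,\cdot)=0$, such that with probability at least $7/8$,

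$$|Z(t,x)-Z(t-1,x)|\le R,\qquad \Big|\sum_{u\le t}\xi(u,x)-Z(t,x)+Z(t,x-1)\Big|\le R$$

for all admissible $t,x$. Here $R^2=C(\ln M)^{3/2}\ln\ln M$.

*Proof.* See Appendix B.

Fix a small time step $\Delta_0$ with $1/\Delta_0$ an integer. Let $\hat W$ be the linear interpolation of $W$ on this grid, delayed by one step. Its slope is known at the start of each step. The rules below count time from $\Delta_0$ and use only $\hat W$ and private random numbers. These numbers can be read from the Brownian bridge of the first step, which is independent of $\hat W$.

A *trunk system* consists of:

- disjoint nonempty groups $V_a\subset V$, of sizes $m_a$ and total size $m$;
- a walk through $N$ vertices, called sites, and an assignment of each group to a site;
- a rate $\gamma>0$.

Its inputs are the contrasts $\xi_a=\hat W(V_a)-(m_a/m)\sum_{a'}\hat W(V_{a'})$. It exports cumulative energy $E_a(t)$ from group $a$ to its site, and it moves energy between consecutive sites. The *backlog* of group $a$ is $\xi_a-E_a$. The *content* of a site is the net energy delivered to it. Put

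$$\nu=\ln\big(N\Lambda(\gamma+1/\gamma)\big),\qquad h=\nu^{3/2}\ln(2+\nu),\qquad \tau=\lceil2m(\Lambda+h/\gamma)\rceil .$$

**Lemma 3.** Fix an absolute constant $C_0$. For small enough $\Delta_0$ there is a causal rule with export rates at most $C$ and trunk rates at most $C(1+\gamma)$, together with variables $Y_0=0$ and $Y_1,Y_2,\ldots\ge0$ satisfying $\mathbb Ee^{Y_w/4}\le2$. Both depend only on the contrasts and on private randomness. If $Y_1,\dots,Y_w\le C_0\Lambda$, then on the window $[(w-1)\tau,w\tau]$:

(a) $|\xi_a-E_a|\le Cm_a\big(\ln(\tau/m_a)+Y_{w-1}+Y_w\big)$;

(b) the absolute contents of the sites are bounded by deterministic numbers, independent of $w$, whose sum is at most $C\big(mh/\gamma+\sum_am_a\ln(\tau/m_a)\big)$.

*Proof.* See Appendix C.

#### 2) Placement of the trunks

View each line as a segment of length $d_e$, so that the network becomes a geodesic metric space $\Gamma$. Let $\mathcal B(x,\rho)$ be an open ball, $\mu$ the counting measure on $V$, and $\operatorname{diam}$ the diameter of $V$. Let $\mathfrak m$ equal $c_e$ times length on line $e$, so that $\mathfrak m(\Gamma)=\mathcal L$. Every cut has capacity at least 1. Integration over level sets therefore gives, for Lipschitz $f$,

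$$\max_Vf-\min_Vf\le\sum_{ij\in E}c_{ij}|f(i)-f(j)|\le\int|f'|\,d\mathfrak m. \tag{4}$$

In particular $\operatorname{diam}\le\mathcal L$.

Put $\rho_j=16^j$. Let $J$ be the largest $j\ge0$ with $\rho_j\le\min(T,\operatorname{diam}/8)$, or $0$ if there is none. A *cell* is a pair $Q=(x,j)$ with $x\in\Gamma$ and $1\le j\le J$. Its radius is $\rho_Q=\rho_j$. For $0<D^-\le D^+$, the class $\mathcal D(D^-,D^+)$ consists of the cells with

$$\mu(\mathcal B(x,\rho_j))>D^-\rho_j,\qquad \mu(\mathcal B(x,10\rho_j))\le D^+\rho_j .$$

Let $U(k)$ be the union of the balls $\mathcal B(y,3\rho_l)$ over all cells $(y,l)$ of the class with $l\le k$. For an integer $r\ge1$, a cell $(x,j)$ of the class is *$r$-long* if some path from $\mathcal B(x,\rho_j)$ to distance $3\rho_j$ from $x$ has length less than $\rho_j/160$ outside $U(j-r)$.

**Lemma 4.** Consider a family of cells of $\mathcal D(D^-,D^+)$ that are not $r$-long, in which centers of the same scale $j$ are at least $6\rho_j$ apart. The sum $H$ of their radii satisfies

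$$H\le160\,r\mathcal L,\qquad H\le Cr^{1/4}\frac{\sqrt{D^+}}{D^-}(\Psi+\mathcal L).$$

*Proof.* See Appendix D.

A *trunk* $b$ has a top cell $(x_b,j_b)$ of radius $\rho_b$, a depth $r_b\le j_b$, and a walk of length $\ell_b$ through $N_b\ge1$ sites. All sites are vertices within $4\rho_b$ of $x_b$. The trunk *serves* the cell $(y,k)$ if $j_b-r_b<k\le j_b$ and $y$ is within $20\rho_k$ of a site.

Assume $J\le CL$. Let $s=\lceil512^2e^{\sqrt{\ln L}}\rceil$, and let $p$ be the least integer with $s^p\ge\max(L^6,J)$. Then $s\le K$ and $C^p\le K$.

**Lemma 5.** For each $D>0$ there is a finite family of trunks serving all cells of $\mathcal D(D,sD)$, with $\ell_b\le K\rho_b$, $N_b\le K16^{r_b}$, and

$$\sum_b\rho_b\big(1+\sqrt D\,r_b^{3/4}\big)\le K(\Psi+\mathcal L).$$

*Proof.* See Appendix E.

The alternative behind Lemmas 4 and 5 is that a set either lies along curves or can be flattened by Lipschitz functions. This idea comes from the theory of rectifiability [12], [13]. The quantitative form needed here is proved in full.

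## VI. Conclusion

For independent Brownian microgrids of equal volatility on a sparse network with comparable lines, the functional (2) and explicit reserve terms determine the total storage within a factor $(\log n)^{o(1)}$. The same formula applies with and without perfect forecasts. We do not know whether $K_n$ can be replaced by a constant, whether the result holds when all batteries must have equal size, or whether a policy with this guarantee can be computed efficiently.

## References

[1] A. Dey, V. Khatana, A. Mani, M. V. Salapaka, "Guaranteeing service in connected microgrids: Storage planning and optimal power sharing policy," arXiv:2403.08114.

[2] A. Dey, V. Khatana, A. Mani, M. V. Salapaka, "Storage and transport capacity design for a self-reliable two-node stochastic resource system," arXiv:2606.12707.

[3] Y. Kanoria, A. Montanari, D. Tse, B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441.

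[4] S. Li, A. Shetty, K. Poolla, P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907.

[5] F. Schmidt, "On long-duration storage, weather uncertainty and limited foresight," arXiv:2505.12538.

[6] D. Shen, M. Ilic, J. Parsons, "Dynamic storage operation under uncertainty and the reliability externality: Implications for capacity investments," arXiv:2607.27021.

[7] N. Bansal, O. Feldheim, "The power of two choices in graphical allocation," STOC, 2022.

[8] O. Okechukwu, "Sharper bounds for graphical two-choice allocation," arXiv:2611.01369.

[9] T. Leighton, P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica* 9, 1989.

[10] J. Ding, M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," arXiv:2011.08768.

[11] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," STOC, 2008.

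[12] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.* 102, 1990.

[13] D. Bate, "Purely unrectifiable metric spaces and perturbations of Lipschitz functions," *Acta Math.* 224, 2020.

[14] R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[15] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.* 1, 1991.

[16] O. Etesami, S. Mahloujifar, M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," SODA, 2020.

## Appendix A: Proof of Lemma 1

In all appendices $\sigma=1$, and except in Appendix G also $\lambda=1$. Let capacities with sum $S$ satisfy (1) with a perfect forecast.

On the event of success, $|W(V)(T)|\le S$. The Gaussian tail gives $S_0\le CS$.

On the same event, the bracket in (2) is at most $\sum_i(X_i(\theta_i)-X_i(0))\le S$ for every $\theta$. The maximum thus has a median at most $S$. Its variance is at most $nT$ by the Gaussian Poincaré inequality. Hence $\Psi\le S+\sqrt{nT}\le CS$.

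At least $n/4$ microgrids have both $B_i\le4S/n$ and total incident capacity at most $4\kappa$. Fix $0<u\le\min(T,\Lambda)$. On success, their surplus increments over intervals of length $u$ are at most $4S/n+4\kappa u=:x\sqrt u$ in absolute value. There are at least $nT/(8u)$ independent such increments. Hence, for a standard normal $g$,

$$\mathbb P(|g|>x)\le\min\Big\{\frac12,\frac{16\delta u}{nT}\Big\}\le\min\Big\{\frac12,\ 16(1+\Lambda)e^{-\Lambda}\Big\}.$$

So $x^2\ge c_0\Lambda$ for an absolute $c_0\in(0,1]$. Choosing $u=\min\{T,c_0\Lambda/(64\kappa^2)\}$ gives $8S/n\ge\sqrt{c_0\Lambda u}$, which implies the last claim. ∎

## Appendix B: Proof of Lemma 2

We decompose curves into triangles, in the spirit of [9]. Causality comes from choosing the earliest point of each arc as a vertex.

*Good arrays.* Regard $\xi$ as a function on $[0,M]^2$ that is constant on unit squares. Let $q=\lceil\log_28M\rceil$. For a triangle $A$, write $|A|$ for its area and $\xi(A)$ for the integral over it. For a lattice point $z$ and $0\le j\le q$, put

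$$G_j(z)=\max_A\frac{|\xi(A)|}{(|A|+4^j/q)^{1/2}},$$

where $A$ ranges over lattice triangles within distance $4\cdot2^j$ of $z$.

The functions $\varphi_A=\mathbf 1_A(|A|+4^j/q)^{-1/2}$ satisfy $\|\varphi_A\|_2\le1$, $\|\varphi_A\|_1\le C2^j$ and $\|\varphi_A\|_\infty\le\sqrt q\,2^{-j}$. Moving the vertices by $\eta2^j$, with $\eta\le1/q$, changes $\varphi_A$ by at most $C\sqrt{q\eta}$ in $L^2$. The $\varepsilon$-covering number is therefore at most $(Cq/\varepsilon^2)^6$. Dudley's entropy bound and Gaussian concentration [14] give $\mathbb EG_j(z)^2\le C\ln q$.

Functions from levels $j$ and $j'$ have inner product at most $\min(1,C\sqrt q\,2^{-|j-j'|})$. A Gram matrix with one function per level thus has norm at most $C\ln q$. Hence $(\sum_jG_j(z)^2)^{1/2}$ is $C\sqrt{\ln q}$-Lipschitz in $\xi$. By concentration and a union bound, with probability at least $7/8$,

$$\sum_jG_j(z)^2<Cq\ln q\quad\text{for all }z. \tag{5}$$

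Call such arrays good. They form an open set.

*The graph of histories.* A history is the list of the first $t$ rows of a good array. Form a graph whose vertices are pairs $(v,x)$, with $v$ a history and $x\in\{0,\dots,M\}$. The position of such a vertex is $(t,x)$. Join $(v,x)$ to $(v,x\pm1)$, and to $(v',x)$ whenever $v'$ extends $v$ by one row.

Two vertices are comparable if one history is a prefix of the other. For comparable $a,b$, let the weight $\omega(a,b)$ be the integral of $(\int_0^x\xi(t,y)\,dy)\,dt$ along the segment between their positions. By Green's formula, the weight around three pairwise comparable vertices is $\pm\xi(A)$, where $A$ is their triangle.

We claim that a closed walk of length $\ell$ has absolute weight at most $R_0\ell$, where $R_0=Cq^{3/4}\sqrt{\ln q}$.

First suppose $\ell\le8M$. Repeat vertices so that $\ell$ is a power of two; this at most doubles it. For each dyadic interval $I$ of indices, let $a_I$ be a vertex of $I$ with the shortest history, chosen among the representatives of its two halves. Its history is a prefix of every history in $I$.

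The $a_I$ with $|I|=2^j$ form a closed polygon, which for $j=0$ is the walk. Pass to level $j+1$ by deleting the superfluous vertices one at a time. A deleted vertex $b$ has one neighbor $a$, its sibling, whose history is a prefix of that of $b$. Its other neighbor $a'$ is comparable to $b$. The three are therefore pairwise comparable, and neighbors remain comparable after the deletion. The weight of the walk is a signed sum of $\xi(A)$ over the resulting triangles.

Let $e_A=|ab|+|ba'|-|aa'|$ be the decrease in Euclidean length, and write $j$ for the level of $A$. Then $\sum_Ae_A\le\ell$ and $\sum_A2^j\le q\ell$. Heron's formula gives $|A|\le C2^{3j/2}e_A^{1/2}$. By Cauchy–Schwarz,

$$\sum_A2^{-j}(|A|+4^j/q)\le C\sqrt q\,\ell. \tag{6}$$

Assign each triangle to the level-$j$ interval represented by its vertex with the longest history. An interval receives at most three triangles. Fix an index of the walk. Every triangle assigned to an interval containing this index lies within $4\cdot2^j$ of its position and is determined by its history. That history extends to a good array, so (5) applies to all these triangles together. Summing over the indices,

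$$\sum_A2^j\frac{\xi(A)^2}{|A|+4^j/q}\le C\ell q\ln q. \tag{7}$$

Cauchy–Schwarz with (6) and (7) proves the claim for $\ell\le8M$.

Cut a longer walk into pieces of length between $2M$ and $4M$. Join each cut point to the origin $(\emptyset,0)$ by a path of length at most $2M$. The added weights cancel, and the total length at most triples. This proves the claim.

*The policy.* Let $\Phi(a)$ be the infimum of $R_0\cdot\text{length}+\text{weight}$ over walks from the origin to $a$. It is finite by the claim. Along each edge, $|\Phi(b)-\Phi(a)-\omega(a,b)|\le R_0$. A finite walk remains a walk when the same small array is added to all its histories, so $\Phi$ is upper semicontinuous and hence Borel.

Along the observed history, put

$$Z(t,x)=\sum_{u\le t,\ y\le x}\xi(u,y)-\Phi(t,x)+\Phi(0,x),$$

and put $Z=0$ if the observed rows are not a history. On good arrays both inequalities hold with $R=2R_0$. ∎

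## Appendix C: Proof of Lemma 3

We first treat the increments of one window, starting from zero.

*Step 1: a rule that succeeds with probability at least $5/8$.* Put $\Lambda_a=\ln(\tau/m_a)\ge1$. Group $a$ divides time into periods of length $\lceil m_a\Lambda_a\rceil$. In each period it exports, at constant rate, the increment of $\xi_a$ over the previous period. There are at most $2e^{\Lambda_a}$ periods, and $\sum_ae^{-\Lambda_a}\le1$. So with probability at least $7/8$, every $\xi_a$ oscillates by at most $Cm_a\Lambda_a$ on each of its periods. The export rates are then at most $C$, and the backlogs at most $Cm_a\Lambda_a$.

The mass of a site is the total size of its groups. Split each site into columns of mass at most $u=m/N$, using at most $2N$ columns in all. By conditional Gaussian sampling at each grid step, generate independent column noises, with variance rates equal to the masses, that are consistent with the input. This means that the noise of a site, minus its proportional share of the total noise, is the sum of its $\xi_a$.

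Choose a multiple $\Delta$ of $\Delta_0$ in $[hu/\gamma^2,2hu/\gamma^2]$. Apply Lemma 2 to the column increments over steps of length $\Delta$, divided by $\sqrt{u\Delta}$ and padded with zeros. Execute each transfer during the following step. We may take $M\le Ce^{2\nu}$, so $R^2\le Ch$.

With probability at least $3/4$, the conclusion of Lemma 2 holds and all column oscillations within a step are at most $C\sqrt{u\Delta\nu}$. The flows are then at most $C\gamma$, and each column's noise minus its net outflow is at most $Chu/\gamma$ in absolute value.

These flows need not vanish at the two ends. Subtract their end values, interpolated linearly in cumulative mass. This at most doubles the flows, and subtracts from each column its share of the total imbalance. Consequently, at each site the sum of its $\xi_a$ minus its net outflow has a deterministic bound, and these bounds sum to at most $Cmh/\gamma$. The content of the site is this quantity minus the backlogs of its groups. This gives the bound in (b).

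*Step 2: forcing success.* Step 1 is a causal function of finitely many independent standard Gaussian vectors $g_1,g_2,\dots$, one per grid step. Each consists of orthonormal coordinates of the normalized contrast increments, together with private coordinates. Choose a compact set $A$ of probability at least $1/2$ on which Step 1 succeeds. We modify the input online so that it lands in $A$; for this idea see [16].

Maurey's inequality [15] states that, for a standard Gaussian $g$,

$$\mathbb E\exp\Big(\inf_y\{f(y)+|g-y|^2/4\}\Big)\cdot\mathbb Ee^{-f(g)}\le1 .$$

Let $f_k(y_1,\dots,y_k)$ be minus the logarithm of the probability that $(y_1,\dots,y_k,g_{k+1},\dots)\in A$. It is nonnegative and lower semicontinuous. Choose $y_k$ measurably to minimize $f_k(y_1,\dots,y_{k-1},y)+|g_k-y|^2/4$. By Maurey's inequality,

$$\exp\Big(f_k(y_1,\dots,y_k)+\frac14\sum_{l\le k}|g_l-y_l|^2\Big)$$

is a supermartingale with initial value at most 2. Hence $(y_k)\in A$, and $Y=\sum_k|g_k-y_k|^2$ satisfies $\mathbb Ee^{Y/4}\le2$. Run Step 1 on $(y_k)$.

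The remaining input has rates $v_a=\sqrt{m_a}\,z_a(t)$, where $\sum_av_a=0$ and $\int|z|^2dt\le Y$. Let $v'_a=v_a$ if $|v_a|>m_a|z|^2$, and $v'_a=0$ otherwise. For $z\ne0$,

$$\sum_a|v'_a|\le\sum_a\frac{v_a^2}{m_a|z|^2}=1 .$$

Export $v'_a-(m_a/m)\sum_{a'}v'_{a'}$ from group $a$. These rates sum to zero, so the trunk can carry them at rate at most 2 without leaving energy at a site. What remains at group $a$ has rate at most $2m_a|z|^2$, and adds at most $2m_aY$ to its backlog.

*Step 3: successive windows.* Use a fresh copy of this rule in each window, and call its variable $Y_w$. The backlogs and contents left by window $w$ sum to zero. If $Y_w\le C_0\Lambda$, their absolute values sum to at most $C\tau$, because

$$\sum_am_a\Lambda_a\le m\ln n+m\ln(\tau/m)\le2\tau .$$

Clear them at constant rates during window $w+1$. These rates are at most $C$. If $Y_w>C_0\Lambda$, stop all transfers. Superposing the current window and the clearing of the previous one proves (a) and (b). ∎

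## Appendix D: Proof of Lemma 4

Put $\alpha=1/160$. For a cell $Q=(x,j)$ of the family, let $\delta_Q(z)$ be the infimum, over paths from $\mathcal B(x,\rho_j)$ to $z$, of the length outside $U(j-r)$. Put $f_Q=(\alpha\rho_j-\delta_Q)_+$.

This function is 1-Lipschitz and equals $\alpha\rho_j$ on the inner ball $\mathcal B(x,\rho_j)$. Since $Q$ is not $r$-long, it vanishes off the outer ball $\mathcal B(x,3\rho_j)$. Its derivative vanishes on $U(j-r)$.

Suppose that the smallest outer ball containing a given point has scale $l$. Only cells with scales in $[l,l+r)$ can have a nonzero derivative there, and at most one of each scale. Thus, almost everywhere,

$$\sum_Q|f_Q'|^2\le\sum_Q|f'_Q|\le r. \tag{8}$$

Each inner ball contains a vertex. Each outer ball misses one, since $\operatorname{diam}\ge8\rho_j$. So (4) and (8) give $\alpha H\le r\mathcal L$.

For signs $\epsilon=(\epsilon_Q)$, define

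$$\theta^\epsilon=T/2+r^{-1/2}\sum_Q\epsilon_Qf_Q\in[0,T],\qquad G_\epsilon=\sum_{i\in V}W_i(\theta_i^\epsilon).$$

Write $Q'\succeq Q$ if $Q'=Q$, or if $Q'$ is larger and the centers are less than $4\rho_{Q'}$ apart.

Fix $\epsilon$ and $\epsilon'$, and call a cell *differing* if its two signs differ. A differing cell is *exposed* if its inner ball meets no outer ball of a larger differing cell. The inner balls of exposed cells are disjoint. On each of them,

$$|\theta^\epsilon-\theta^{\epsilon'}|\ge2\alpha r^{-1/2}\rho_Q(1-1/15).$$

Hence

$$\mathbb E(G_\epsilon-G_{\epsilon'})^2=\sum_i|\theta_i^\epsilon-\theta_i^{\epsilon'}|\ge\alpha r^{-1/2}D^-\sum_{Q\text{ exposed}}\rho_Q^2. \tag{9}$$

Take an independent standard normal $g(Q,\eta)$ for each $Q$ and each assignment $\eta$ of signs to $\{Q':Q'\succeq Q\}$. Put

$$G'_\epsilon=\beta\sum_Q\rho_Q\,g(Q,\epsilon|_{\succeq Q}),\qquad \beta^2=\frac{\alpha r^{-1/2}(D^-)^2}{4D^+}.$$

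The term of $Q$ changes only if some $Q'\succeq Q$ is differing. A largest such $Q'$ is exposed. Otherwise a still larger differing cell $Q''$ would have its center within $5\rho_{Q'}+3\rho_{Q''}<4\rho_{Q''}$ of that of $Q$.

For fixed $Q'$, the cells $Q\preceq Q'$ of any one scale have total radius at most $\rho_{Q'}D^+/D^-$, by counting vertices. Therefore $\sum_{Q\preceq Q'}\rho_Q^2\le2\rho_{Q'}^2D^+/D^-$. It follows that $\mathbb E(G'_\epsilon-G'_{\epsilon'})^2$ is at most the right side of (9).

The Sudakov–Fernique inequality [14, Thm. 2.2.3] says that, of two Gaussian vectors with the same mean, the one with larger increment variances has the larger expected maximum. Apply it with means $-\sum_{ij}c_{ij}|\theta^\epsilon_i-\theta^\epsilon_j|$.

In $G'$, choose the signs from the largest cell to the smallest, each time taking the larger of two fresh normals. The expected value of $G'$ is then $\beta H/\sqrt\pi$. The chosen signs are independent and uniform, so by (4) and (8) the expected line penalty is at most $\mathcal L$. Thus $\Psi\ge\beta H/\sqrt\pi-\mathcal L$. ∎

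*The path example.* Give all lines a length $d\in[1,L^2]$, and take $T=n$, $D^-=1/(2d)$, $D^+=21/d$ and $r=J$. No cell is $r$-long. Evenly spaced cells at all scales with $\rho_j\ge d$ have $H\ge Lnd/C$. Hence $\Psi\ge nL^{3/4}\sqrt d/C-nd$. Taking $d$ to be a small multiple of $L^{3/2}$ gives $\Psi\ge nL^{3/2}/C$.

## Appendix E: Proof of Lemma 5

For $0\le i\le p$, put $r_i=s^i$, $D_i^-=100^{-i}D$, $D_i^+=100^isD$ and $\mathcal D_i=\mathcal D(D_i^-,D_i^+)$. Since $r_p\ge J$, no cell of $\mathcal D_p$ is $r_p$-long.

We build generations $i=p-1,\dots,1$ in that order. In generation $i$, repeatedly take an unserved $r_i$-long cell of $\mathcal D_i$ with the largest scale, and build the trunk described below. Each generation ends, because tops of equal scale have disjoint inner balls that contain vertices.

*One trunk.* Let the top be $(x,j)$. Write $\rho=\rho_j$, $r=r_i$ and $U=U(j-r)$, the last taken in the class $\mathcal D_i$. Take a path showing that the cell is $r$-long, stopped when it first reaches distance $3\rho$. It meets $U$, so $j-r\ge1$.

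For $y$ on the path and $j-r<k<j$, take a subpath from $y$ stopped at distance $\rho_k/2$ from $y$. Call $(y,k)$ *dense* if this subpath has length at most $\rho_k/4$ outside $U$.

Suppose that $(y,k)$ is dense. Among the balls $\mathcal B(z,3\rho_l)$ that define $U$ and meet the subpath, greedily choose a disjoint subfamily whose triples cover them all. Projecting by the distance from $y$ gives $\sum18\rho_l\ge\rho_k/4$. Their inner balls lie in $\mathcal B(y,\rho_k)$, so

$$\mu(\mathcal B(y,\rho_k))>D_i^-\rho_k/72. \tag{10}$$

Let $\rho'=\rho_{j-r+1}$, and take a maximal $2\rho'$-separated set on the path. At most $\rho/(40\rho')$ of its points fail to be dense at that scale. By (10), it has at most $73(D_i^+/D_i^-)\rho/\rho'$ points in all.

For each of these points that has a vertex within $3\rho'$, choose one such vertex as a site. The separated set is connected by steps of length at most $4\rho'$. Doubling a spanning tree gives a walk through the sites of length at most $K\rho$. This is a trunk of depth $r$ with at most $K16^r$ sites.

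Every point of the path in $U$ is within $5\rho'$ of a site. So the trunk serves its top, and each dense $(y,k)$ is within $6\rho_k$ of a site.

*Witnesses.* For each $j-r<k<j$, choose points of the path at distances $\rho,\rho+20\rho_k,\rho+40\rho_k,\ldots\le3\rho$ from $x$. There are at least $\rho/(10\rho_k)$ of them, and their balls of radius $10\rho_k$ are disjoint. At most $\rho/(40\rho_k)$ are not dense. At most $\rho/(100\rho_k)$ violate the upper mass bound of $\mathcal D_{i+1}$. Call the others *witnesses*. By (10) they belong to $\mathcal D_{i+1}$.

Let $b'$ be an earlier trunk of the same generation as $b$. Suppose that $b'$ has a witness $(y',k')$ with $k'<j_b$. Then $j_{b'}-r<j_b\le j_{b'}$. Since the top of $b$ was unserved, $x_b$ is more than $20\rho_b$ from every site of $b'$. Consequently,

$$y'\text{ is more than }16\rho_b\text{ from every witness of }b. \tag{11}$$

In particular, witnesses of the same scale $k$ in one generation are at least $6\rho_k$ apart.

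*Charging.* Say that $b$ *charges* a trunk $b''$ of a higher generation if $b''$ serves a witness $(y,k)$ of $b$. Then $k\le j_{b''}<j_b$, since otherwise $b''$ would have served the top of $b$. Also $y$ is within $24\rho_{b''}$ of $x_{b''}$. By (11), each $b''$ is charged by at most one trunk of generation $i$. It serves at most $4\rho_{b''}/\rho_k$ witnesses of that trunk at scale $k$.

Suppose that the trunks charged by $b$ have total radius at most $\rho_b/160$. Then at each of its $r_i-1$ scales, $b$ has at least $\rho_b/(40\rho_k)$ witnesses not served by a higher generation. Such witnesses are not $r_{i+1}$-long in $\mathcal D_{i+1}$.

Let $H_i$ be the total radius of all these witnesses in generation $i$, and let $R_i$ be the total radius of its tops. We have shown that

$$R_i\le80H_i/r_i+160\sum_{l>i}R_l. \tag{12}$$

Finally, generation 0 repeatedly takes an unserved cell of $\mathcal D_0$. It builds a trunk of depth 1 whose only site is a vertex of the inner ball. These tops lie in $\mathcal D_1$, are not $r_1$-long, and are separated as Lemma 4 requires. So (12) also holds for $i=0$, with $H_0=R_0$.

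Put $w_i=1+\sqrt D\,r_i^{3/4}$. Lemma 4, applied in $\mathcal D_{i+1}$ with $r=r_{i+1}$, gives

$$w_iH_i/r_i\le Cs\,1000^{i+1}(\Psi+\mathcal L).$$

The $w_i$ increase, so (12) yields $w_iR_i\le K(\Psi+\mathcal L)+160\sum_{l>i}w_lR_l$. Hence $\sum_iw_iR_i\le161^pK(\Psi+\mathcal L)$, as required. ∎

## Appendix F: Proof of Proposition 2

*Step 1: the cost of a hierarchy.* Consider a forest of depth at most $CL$ whose leaves are the microgrids. Each internal node $b$ is a trunk system whose groups are the leaf sets of its children. Run Lemma 3 in each system, with independent private randomness. Draw each export equally from the members of its group, along shortest paths to the site.

The contrasts telescope. The quantity in (3) is therefore the sum of four terms:

- the backlogs, divided by $m_a$, of the groups containing $i$;
- the contents of the sites at $i$;
- the average of $\hat W$ over the leaves of the root above $i$, minus its average over $V$;
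- an interpolation error.

The contrasts of different systems are orthogonal, hence independent. So for a fixed leaf and time, the sum of the current variables $Y_w$ of its ancestors exceeds $C_0\Lambda$ with probability at most $2^{CL}e^{-C_0\Lambda/4}$. (Joint exponential moments along a hierarchy are also used in [8].) Windows have integer lengths, so at most $n(T+2)$ such sums occur.

Choose $C_0$ large. With probability at least $1-\delta/(2n^2)$, all these sums are at most $C_0\Lambda$, the interpolation errors are at most $C\sqrt\Lambda$, and the third term is at most $C\sqrt{T\Lambda/m}$ for each root with $m$ leaves.

Let $z$ be the number of roots, and $e_a$ the largest distance from a member of group $a$ to its site. Let $m_b,\gamma_b,h_b,\tau_b$ be the parameters of system $b$. The terms $\ln(m_b/m_a)$ sum to at most $\ln n$ above each leaf. We obtain a design of cost at most

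$$C\Big[\sum_b(1+\gamma_b)\ell_b+\sum_ae_a+\sum_bm_b\Big(\frac{h_b}{\gamma_b}+\ln\frac{\tau_b}{m_b}\Big)+n\Lambda+\sqrt{(z-1)nT\Lambda}\Big]. \tag{13}$$

*Step 2: one trunk through the network.* If the lines of length at most $u$ form $k\ge2$ components, the longer lines have total capacity at least $k/2$. Integrating over $u$ shows that a minimum spanning tree has length at most $2\mathcal L$. So some walk of length at most $4\mathcal L$ visits all vertices.

On this walk, use any $m$ vertices as singleton groups and as their own sites, with $\gamma=1$. Then $h\le C(L^2+\Lambda)$, and the system contributes at most $C(\mathcal L+mL^2+m\Lambda)$ to (13).

Taking $m=n$ proves the proposition if $\Lambda\ge L^2$ or $\mathcal L\ge nL^2$. Assume from now on that neither holds. Then $J\le CL$.

Call a vertex $v$ *sparse* if $\mu(\mathcal B(v,\rho_k))\le L^{-2}\rho_k$ for some $1\le k\le J$. Select such balls greedily by decreasing radius, always with an uncovered center. They cover the sparse vertices, and their half-radius balls are disjoint. By (4), applied to tent functions on those balls, the selected radii sum to at most $2\mathcal L$.

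There are thus at most $2\mathcal L/L^2$ sparse vertices. Put them, if there are any, in one system as above and make it a root. Its contribution is at most $C\Omega$.

*Step 3: the remaining hierarchy.* For each power of two $D\in[L^{-2}/2,L]$, take the trunks of Lemma 5 and set $\gamma_b=\sqrt D\,r_b^{3/4}$. There are $O(\ln L)$ such classes.

Call $(v,k)$ *heavy* if $v\in V$ and $\mu(\mathcal B(v,\rho_k))>L\rho_k$. At each scale, take a maximal $2\rho_k$-separated set of heavy centers. Put a one-site trunk with depth 1 and $\gamma=1$ at each. These trunks serve all heavy cells and have total radius at most $Jn/L\le Cn$.

Process the non-sparse vertices, regarded as nodes of scale 0 and radius 1, and then the trunks in increasing order of top scale. Discard any trunk that has received no child. A node of scale $j$ becomes a root if $j+2p+1>J$.

Otherwise, choose one of its leaves $v$ and write $\mu_k=\mu(\mathcal B(v,\rho_k))$. For some $k\in\{j+1,j+3,\dots,j+2p+1\}$, either $(v,k)$ is heavy or $\mu_{k+2}\le s\mu_k/2$. Indeed, $\mu_k/\rho_k$ starts above $L^{-2}$ and would otherwise grow by a factor $s/512\ge\sqrt s$ at each step, ending above $L$.

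If $(v,k)$ is heavy, the parent is a one-site trunk of the heavy family that serves it. If not, choose the class with $D\rho_k<\mu_k\le2D\rho_k$. Then

$$\mu(\mathcal B(v,256\rho_k))\le sD\rho_k, \tag{14}$$

so $(v,k)\in\mathcal D(D,sD)$. The parent is a trunk of class $D$ that serves this cell. In both cases, assign the node to a site within $20\rho_k$ of $v$.

Parents have larger scales than their children, so the depth is at most $CL$. By induction, the leaves of a trunk $b$ lie within $30\rho_b$ of $x_b$. Indeed, the leaves of a child lie within $60\rho_j<4\rho_k$ of $v$, hence within $28\rho_b$ of $x_b$. It follows also that $e_a\le24\rho_k\le K\rho_j$.

*Step 4: the cost.* By Lemma 5, all nodes of Step 3 together have radius at most $K\Omega$. The same lemma bounds the first two sums in (13) by $K\Omega$.

Fix a trunk $b$ of class $D$. From the balls $\mathcal B(v,21\rho_k)$ of its children, choose a disjoint subfamily whose triples cover them all. If there are two or more, the walk has length at least $\rho_k$ in each. So the selected $\rho_k$ sum to at most $\ell_b+\rho_b$, and (14) gives $m_b\le KD\rho_b$.

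For this trunk $\nu\le C(r_b+\ln L)$, so $h_b\le Kr_b^{3/2}$. Therefore

$$m_bh_b/\gamma_b\le K\rho_b\sqrt D\,r_b^{3/4}.$$

These terms sum to at most $K\Omega$ by Lemma 5. Trunks of the heavy family have $h_b\le K$, all systems have $\ln(\tau_b/m_b)\le C\ln L$, and $\sum_bm_b\le CnL$. Hence the third sum in (13) is at most $K\Omega$.

Every root from Step 3 has radius at least $\rho_J/K$, and $\rho_J\ge\min(T,\operatorname{diam})/128$. Using $\operatorname{diam}\le\mathcal L$ for the root of Step 2, we get $z\min(T,\operatorname{diam})\le K\Omega$.

If $T\le\operatorname{diam}$, the last term of (13) is at most $K\Omega$. Otherwise, join all roots by one further one-site system with $\gamma=1$. This adds at most $Cz\operatorname{diam}+Kn\le K\Omega$ and removes the last term. ∎

## Appendix G: Proof of Proposition 1

For $1\le j\le k$, put $q_j=2^jk^3$ and $b_j=2^{q_j}$. A level-$k$ cluster is one microgrid, which is its own hub. A level-$(j-1)$ cluster consists of $b_j$ level-$j$ clusters. Its hub is that of the first of them, and the other hubs are joined to it by lines of capacity $424q_j$. The network is one level-0 cluster.

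Then $\kappa\le2^k$ and $\log_2n\le2^{k+1}k^3$. Let $m_j$ be the size of a level-$j$ cluster, let $u_j=m_j/q_j$, and take $T=n/k$.

*With a forecast.* Let $w_\beta$ be the average of $W$ over a cluster $\beta$. At level $j$, divide time into steps of length $u_j$. Call a cluster *agitated* on a step if $w_\beta$ oscillates there by more than $1/k$. With probability tending to 1 as $k\to\infty$:

- the average over $V$ stays in $[-1,1]$;
- no oscillation on a step exceeds 6;
- on each step, at most a fraction $1/k$ of any family of siblings is agitated.

Indeed, level $j$ has at most $q_jb_j^4$ cluster–step pairs. An oscillation exceeds 6 with probability at most $2e^{-9q_j/2}$. It exceeds $1/k$ with probability at most $2e^{-k/4}\le1/(2k)$. By Hoeffding's inequality, the third condition fails for a given family and step with probability at most $e^{-b_j/(2k^2)}$.

Let $I$ denote linear interpolation on the level-$j$ grid, and put $r_\beta=w_\beta-Iw_\beta$. At a grid point, let $\phi_\beta=1$ if $\beta$ is agitated on an adjacent step, and $\phi_\beta=0$ otherwise. Bars denote averages over siblings. Prescribe average charges, relative to their initial values, by $x_V=w_V$ and

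$$x_\beta=x_\pi+r_\beta-\bar r-I[(\phi_\beta-\bar\phi)x_\pi]$$

for each child $\beta$ of a cluster $\pi$. The children average to $x_\pi$. The export per microgrid, $e_\beta=w_\beta-x_\beta$, satisfies

$$e_\beta-e_\pi=I[w_\beta-w_\pi+(\phi_\beta-\bar\phi)x_\pi].$$

Suppose inductively that $|x_\pi|\le M\le100$ with $M\ge6$, and that $|\dot e_\pi|\le424/u_{j-1}$; at the root, $e_V=0$. Then $|\dot e_\beta|\le212/u_j+|\dot e_\pi|\le424/u_j$, so the line limits hold.

On a level-$j$ step, $|\bar r|\le7/k$ and $\bar\phi\le2/k$, and for large $k$ the oscillation of $x_\pi$ is at most $8/k$. Also $|r_\beta+I[(1-\phi_\beta)x_\pi]|$ is at most 6 on agitated steps and at most $M+1/k$ on the others. Thus

$$|x_\beta|\le(1+2/k)M+16/k .$$

Starting from $M=6$, this bound stays below $14e^2-8<100$ for $k$ levels. Hence $S_{\rm pf}\le200n$.

*In real time.* Put $a=1/1696$ and $\eta=a/8$, and suppose $\sum_iB_i<\eta kn$. We follow the average free capacity $B_i-X_i$ of a decreasing sequence of clusters, starting with $V$.

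At stage $j$, unless service has already failed, all free capacities are nonnegative. By Markov's inequality, at least a fraction $\eta/(k+\eta)$ of the children have average free capacity at most $\eta$ above that of the current cluster. At least $\sqrt{b_j}$ of them are not the first child, and each of these has a single outside line.

Wait for time $a^2u_j$. That line frees at most $424a^2=a/4$ per microgrid. The average surpluses of these children during the wait are independent normals of variance $a^2/q_j$, independent of the past. With probability at least $1-k^{-2}$, one of them exceeds $a/2$. Move to that child. The average free capacity has dropped by at least $\eta$.

The $k$ stages take less than time $T$ and would end with negative free capacity. Service therefore fails with probability at least $1-1/k$. Hence $S_{\rm rt}\ge\eta kn$. ∎
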